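# Decision Scoring Rules for Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert tells a principal which action to take and predicts its outcome. A decision scoring rule pays him once the outcome is known, and it is proper if honesty about both matters is optimal. Oesterheld and Conitzer showed that, for a principal who maximizes expected utility, proper rules amount to selling the expert shares in that utility. We prove that selling shares remains the only option for every complete and transitive preference over lotteries. Each such preference determines a convex index, unique up to positive affine transformations, and a rule is proper exactly when it sells shares in this index at convex prices. The principal may have private evidence, her preference may depend on it, and the outcome space is arbitrary. No continuity or support conditions are needed, so the theorem also settles the boundary cases left aside for expected utility. We then determine exactly what can be elicited along with the recommendation and give one rule that elicits all of it. For a mean–variance principal this is the mean and the variance, and for some rank-dependent principals it is the whole distribution. Finally, we show in what sense the impossibility of eliciting more than the value of the recommendation characterizes expected utility.

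## 1 Introduction

A pension fund asks a consultant which of several projects to finance. The fund cares about the mean return and also about the variance, or perhaps about the worst five percent of cases. If it pays a risk-neutral consultant a fraction of the return, he will ignore the risk. If it adds a bonus for accurate forecasts, he will favor predictable projects, but perhaps not to the degree the fund wants. Which payment schemes align him exactly with the fund? How much of his forecast can such a scheme bring to light?

When a forecast does not affect the outcome, honest reporting is secured by proper scoring rules, which correspond to convex functions of the forecast (Savage, 1971; Gneiting and Raftery, 2007). When the forecaster also selects the action, the convex function must in addition agree with the principal's ranking of lotteries (Chen et al., 2014). Oesterheld and Conitzer (2021) worked out what this means for an expected utility maximizer with private evidence. Apart from boundary cases, the expert's expected pay is a convex function of the probability of each piece of evidence and of the expected utility earned on it. He is in effect buying shares, and nothing about the outcome beyond its expected utility can be strictly elicited. Both their statement and their proof rest on the linearity of expected utility.

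**Contributions** We extend their characterization to all complete and transitive preferences. Section 2 gives the model. Section 3 attaches to each preference an *index*, a version of Debreu's (1976) least concave utility that exists without any hypothesis of continuity or representability. Our main result, Theorem 4.1, says that the proper rules are exactly those that sell shares in the index. The main difficulty is private evidence. The index is in general nonlinear, so convexity of the expert's pay in his beliefs does not obviously give joint convexity in the index values and the evidence probabilities. We prove that it does. For expected utility we obtain the earlier theorem with its exceptional cases resolved (Corollary 4.2). Section 5 identifies which beliefs a proper rule can tell apart, proves a converse to the earlier impossibility theorem, and solves three standard models of risk aversion. Section 6 discusses related work, and the appendices contain the proofs.

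## 2 Setup

A principal (she) chooses from a finite set $A$ of actions, $|A|\ge2$, after observing evidence $e$ in a finite nonempty set $H$. The outcome lies in a measurable space $\Omega$. We fix a nonempty convex set $\mathcal P$ of probability measures on $\Omega$ and call its members *lotteries*. After seeing $e$, the principal ranks lotteries by a complete and transitive relation $\preceq_e$, which we call a *preference*.

A *contract* is a measurable function $w\colon\Omega\to\mathbb R$ that is integrable under every lottery. We write $w[p]$ for its expectation under $p$, and $[p,p']$ for the segment of mixtures of $p$ and $p'$.

A risk-neutral expert (he) has a belief consisting of a distribution $Q\in\Delta(H)$ and a lottery $P_{e,a}$ for each $e$ and $a$. Any such belief is possible. He reports a recommendation $\alpha\in A^H$ and a *prediction* $r=(\hat Q,\hat P)\in\Delta(H)\times\mathcal P^H$. The principal observes $e$ and takes $\alpha(e)$. Put $P_\alpha=(P_{e,\alpha(e)})_{e\in H}$. The report is *honest* if each $\alpha(e)$ yields a $\preceq_e$-best available lottery and $r=(Q,P_\alpha)$.

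A *decision scoring rule* (DSR) $s$ assigns a contract $s_{r,e}$ to each prediction $r$ and each $e$. For $x=(Q,P)\in\Delta(H)\times\mathcal P^H$, let
$$S(r;x)=\sum_{e}Q(e)\,s_{r,e}[P_e],\qquad G(x)=S(x;x).$$
The report $(\alpha,r)$ has expected score $S(r;(Q,P_\alpha))$. We call $G$ the *honest score*.

**Definition 1.** A DSR is *proper* if, under every belief, every honest report maximizes the expected score. It is moreover *strict for the recommendation* if every maximizing report recommends a best action at each $e$ with $Q(e)>0$.

Oesterheld and Conitzer ask only that *some* honest report be optimal. Call a preference *thin* if for every $p$ there is a $p'$ such that $(1-\lambda)p+\lambda p'$ fails to be indifferent to $p$ for arbitrarily small $\lambda>0$. Nonconstant expected utility is thin, as are all our examples. For thin preferences the two definitions agree.

**Lemma 2.1.** *A DSR is proper if and only if*

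*(a) $G(x)=\max_r S(r;x)$ for all $x$, and*

*(b) $G(Q,P)\le G(Q,P')$ whenever $P_e\preceq_e P'_e$ for all $e$.*

*If every $\preceq_e$ is thin, it suffices for propriety that under each belief some honest report is optimal.*

**Example 1** (A share with a forecast penalty)**.** Let $\Omega=\mathbb R$ and let $\mathcal P$ consist of the distributions with finite variance. Suppose the principal maximizes $m(p)-\kappa\operatorname{Var}(p)$, where $m(p)$ is the mean and $\kappa>0$. Consider $s_{r,e}(y)=y-\kappa'(y-m(\hat P_e))^2$ with $\kappa'\ge0$. Predicting honestly is optimal, and the expert then maximizes $m(p)-\kappa'\operatorname{Var}(p)$. So this rule is proper exactly when $\kappa'=\kappa$. In particular, an ordinary share ($\kappa'=0$) is improper.

## 3 Every preference has an index

We first identify the asset in which shares will be sold. Fix one preference $\preceq$. A contract $w$ *supports* a function $g\colon\mathcal P\to\mathbb R$ at $p$ if $w[p']\le g(p')$ for all $p'$, with equality at $p$. Call $g$ *admissible* if it is supported at every lottery and $p\preceq p'$ implies $g(p)\le g(p')$. By Lemma 2.1, these are the honest scores of proper DSRs when $|H|=1$. They are convex and continuous on segments, so their ranges are intervals.

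**Definition 2.** An admissible function $V$ is an *index* of $\preceq$ if

(I1) every admissible function is a nondecreasing function of $V$, and

(I2) every nondecreasing $\varphi\colon V(\mathcal P)\to\mathbb R$ for which $\varphi\circ V$ is convex is itself convex.

**Proposition 3.1.** *Every preference has an index. It is unique up to positive affine transformations.*

The index need not represent the preference. It ties two lotteries when no admissible function ranks them, and it can even be constant. The following test identifies it in all our examples.

**Lemma 3.2.** *Let $g$ be admissible and represent $\preceq$. Suppose that for each $t$ in the interior of $g(\mathcal P)$ there is a segment on which $g$ is affine and takes values on both sides of $t$. Then $g$ is an index.*

In particular, the index of an expected utility preference is the expected utility.

## 4 Proper rules sell shares in the index

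### 4.1 The characterization

Fix an index $V_e$ of each $\preceq_e$, with range $I_e$. For $x=(Q,P)$ put
$$\mu_e(x)=Q(e)V_e(P_e),\qquad z(x)=(Q,\mu(x)).$$
The range of $z$ is the convex set
$$D=\{(Q,\mu)\in\Delta(H)\times\mathbb R^H:\ \mu_e\in Q(e)I_e\text{ for all }e\}.$$

**Theorem 4.1.** *A DSR $s$ is proper if and only if there are a convex function $F\colon D\to\mathbb R$ and, for each prediction $r=(\hat Q,\hat P)$, vectors $c_r\in\mathbb R^H$ and $b_r\in\mathbb R^H_{\ge0}$ such that*

*(i) $c_r\cdot Q+b_r\cdot\mu\le F(Q,\mu)$ on $D$, with equality at $z(r)$;*

*(ii) $s_{r,e}[p]\le c_{r,e}+b_{r,e}V_e(p)$ for all $e$ and $p$, with equality if $p=\hat P_e$ and $\hat Q(e)>0$.*

*In that case $G=F\circ z$.*

Condition (i) says that $(c_r,b_r)$ is a supporting plane of $F$. The indices do not depend on the rule. So, however large $\Omega$ is, choosing an honest score means choosing a convex function of at most $2|H|-1$ real variables. Other convex representations of the preferences cannot be used in place of the indices (see Example 4).

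### 4.2 What the expert buys

Let $M_e$ be the menu of all contracts $w$ with $w[p]\le V_e(p)$ for every $p$. An *index share* for $e$ pays nothing unless $e$ is observed. If $e$ is observed, it pays according to a contract that its holder has selected in advance from $M_e$. To an expert who selects well, it is worth $Q(e)V_e(P_e)=\mu_e$.

By (ii), if $b_{r,e}>0$ then $s_{r,e}=c_{r,e}+b_{r,e}w$ for some $w\in M_e$. The expert thus holds $c_{r,e}$ unit bets on $e$ and $b_{r,e}$ index shares. If $b_{r,e}=0$, he holds only the bets, possibly less a penalty that costs nothing in expectation when he is honest.

Prices are absorbed in $c_r$. To display them, let the principal offer subgradients $(c',b)$ of $F$ with $b\ge0$ as portfolios, at the convex price $\max_{z\in D}\{(c',b)\cdot z-F(z)\}$. Subtracting this price from every entry of $c'$ gives a supporting plane as in (i).

The cost of predicting $r$ when the truth is $x=(Q,P)$ splits accordingly:
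$$
\begin{aligned}
G(x)-S(r;x)={}&\big(F(z(x))-c_r\cdot Q-b_r\cdot\mu(x)\big)\\
&+\sum_eQ(e)\big(c_{r,e}+b_{r,e}V_e(P_e)-s_{r,e}[P_e]\big).
\end{aligned}\tag{1}
$$
Every bracket is nonnegative. The first is the cost of buying the wrong portfolio, and the others are the costs of selecting the wrong contracts.

### 4.3 Expected utility without exceptions

**Corollary 4.2.** *Suppose $\mathcal P$ contains all point masses and each $\preceq_e$ is represented by $V_e(p)=u_e[p]$ for a contract $u_e$. Then $s$ is proper if and only if there are $F,c_r,b_r$ as in Theorem 4.1(i) such that*
$$s_{r,e}(\omega)=c_{r,e}+b_{r,e}u_e(\omega)-\pi_{r,e}(\omega),$$
*where $\pi_{r,e}$ is a nonnegative contract that vanishes $\hat P_e$-almost surely if $\hat Q(e)>0$.*

The only freedom beyond selling shares is therefore to fine the expert on events that he declared to have probability zero. The corollary covers extreme means and arbitrary supports, and it lets the payment depend on the whole prediction.

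Oesterheld and Conitzer restrict attention to rules that see only $z(r)$, $e$ and the realized utility $y\in\mathbb R$. Any finitely many values of $y$ are atoms of some lottery with a prescribed mean. So for these rules the payment is affine in $y$ when $\hat Q$ has full support, and we recover their Lemma 4.1 and Theorem 5.1 for such reports.

## 5 The index determines what can be elicited

### 5.1 One rule elicits everything that any rule can

Say that $r$ is *optimal at* $x$ if it maximizes $S(\cdot\,;x)$. A DSR *separates* $x$ and $x'$ if no prediction is optimal at both. Call $x=(Q,P)$ and $x'=(Q',P')$ *linked* if $Q=Q'$ and $V_e$ is constant on $[P_e,P'_e]$ for every $e$ with $Q(e)>0$.

**Theorem 5.1.** *(a) If $x$ and $x'$ are linked, then under every proper DSR each prediction $(Q,\lambda P+(1-\lambda)P')$ with $0<\lambda<1$ is optimal at both.*

*(b) There is a proper DSR $s^*$ that separates every pair that is not linked.*

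*(c) Some proper DSR is strict for the recommendation if and only if each $V_e$ represents $\preceq_e$. In that case $s^*$ is such a rule.*

Part (a) contains Theorem 3.1 of Oesterheld and Conitzer, without their exclusion of extreme means. Indeed, let $\Omega$ be finite and $\mathcal P=\Delta(\Omega)$. If each $\hat P_e$ has the same expected utility as $P_e$ and its support contains that of $P_e$, then $\hat P=\lambda P+(1-\lambda)P'$ for a small $\lambda>0$ and some $P'$ with the same expected utilities.

### 5.2 Only expected utility limits the report to the value

Can another kind of principal also be unable to learn more than how good the recommended lottery is? With finitely many outcomes and thin preferences, this happens only if she cannot strictly elicit the recommendation either.

**Theorem 5.2.** *Let $\Omega$ be finite and $\mathcal P=\Delta(\Omega)$. Suppose the preferences are thin and some proper DSR is strict for the recommendation. For each $e$, the following are equivalent.*

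1. *No proper DSR separates two predictions that differ only by replacing $P_e$ with an indifferent lottery.*
2. *The indifference classes of $\preceq_e$ are convex.*
3. *$\preceq_e$ is an expected utility preference.*

Convex indifference classes are the mark of betweenness preferences (Dekel, 1986), a well-known weakening of expected utility. By the theorem, a thin betweenness preference other than expected utility admits no proper DSR that is strict for the recommendation.

### 5.3 Three risk-averse principals

In each example the preference is the same for all $e$, and the index represents it. So $s^*$ is strict for the recommendation and elicits $Q$. We describe what else it elicits at evidence of positive probability.

**Example 2** (Mean and variance)**.** In Example 1, let $V(p)=m(p)-\kappa\operatorname{Var}(p)$ and $w_t(y)=y-\kappa(y-t)^2$. Then $w_t[p]=V(p)-\kappa(t-m(p))^2$, so $V$ is admissible. On the segment from $\delta_t$ to $\frac12(\delta_{t-1}+\delta_{t+1})$ it falls affinely from $t$ to $t-\kappa$. By Lemma 3.2 it is the index. It is constant on a segment exactly when the endpoints have the same mean and variance. These two numbers can therefore be elicited, and nothing more.

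We can also list the payments. Let $\hat Q(e)>0$, $t=m(\hat P_e)$ and $\pi=c_{r,e}+b_{r,e}w_t-s_{r,e}$. Condition (ii) says that $\pi[\hat P_e]=0$ and $\pi[p]\ge-b_{r,e}\kappa(t-m(p))^2$ for all $p$. Taking $p=(1-\lambda)\hat P_e+\lambda\delta_y$, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\pi(y)\ge0$. So up to fines on events declared null, *every* proper DSR pays
$$c_{r,e}+b_{r,e}\big(y-\kappa(y-m(\hat P_e))^2\big).$$
Each share in the return must carry exactly $\kappa$ units of squared-error penalty.

**Example 3** (Tail mean)**.** Let $\mathcal P$ consist of the distributions on $\mathbb R$ with finite mean. For $\tau\in(0,1)$, let $V(p)$ be the mean of the worst $\tau$-fraction of outcomes. With $w_t(y)=t-(t-y)_+/\tau$, we have $V(p)=\max_tw_t[p]$, and the maximizers are the $\tau$-quantiles of $p$ (Rockafellar and Uryasev, 2002). On the segment from $\delta_t$ to $\tau\delta_{t-1}+(1-\tau)\delta_t$, $V$ falls affinely from $t$ to $t-1$, so it is the index. It is affine on a segment exactly when the endpoints share a maximizer. Two lotteries can therefore be separated unless they have the same tail mean and a common $\tau$-quantile.

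**Example 4** (Rank dependence)**.** Let $\mathcal P$ consist of all distributions on $[0,1]$, and write $\bar p(t)=p((t,1])$. For $\gamma>1$, let the principal maximize $U(p)=\int_0^1\bar p(t)^\gamma dt$, an instance of Yaari's (1987) dual utility. Put $V=U^{1/\gamma}$, the $L^\gamma$ norm of $\bar p$. The zero contract supports $V$ at $\delta_0$. By Hölder's inequality, $y\mapsto V(p)^{1-\gamma}\int_0^y\bar p(t)^{\gamma-1}dt$ supports it at any other $p$. On $[\delta_0,\delta_1]$, $V$ is affine and runs through its whole range, so it is the index.

Spheres in $L^\gamma$ contain no nontrivial segments, so $s^*$ elicits the entire distribution. The usual representation $U$ is also convex, but selling shares in $U$ would miss some proper rules, because $V$ is not a convex function of $U$.

## 6 Related work

### 6.1 Oesterheld and Conitzer (2021)

We take from this paper the model with private evidence, the weighting of values by $Q(e)$, the interpretation in terms of shares, and the mixing argument for Theorem 5.1(a). It builds on the two-outcome analysis of Othman and Sandholm (2010). Its characterization first shows that payments are affine in realized utility and then applies the theory of affine scores of Frongillo and Kash (2014). For us there need be no realized utility, and Examples 2–4 show that payments are not affine in any fixed function of the outcome. We instead place an affine function of the index between each contract and the honest score, one piece of evidence at a time. Like them, we assume that the principal ranks lotteries after seeing her evidence and without regard to the payment. We do not treat their setting with several experts.

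### 6.2 Chen, Kash, Ruberry and Shnayder (2014)

This is the closest work on general preferences. With finitely many outcomes and no private evidence, the authors show that the rules eliciting the preferred action come from convex functions that increase with the preference. They also consider when the prediction can be strictly elicited. Lemma 2.1 and Theorem 5.1(c) are versions of their criterion. The criterion leaves the class of compatible convex functions implicit. Theorem 4.1 describes this class, with private evidence, and Theorem 5.1 gives the exact information that it can extract.

### 6.3 Least concave utility

Debreu (1976) proved that a preference with a continuous concave representation has one of which all other such representations are concave transforms. Kannai (1977), following de Finetti and Fenchel, gave constructions. Proposition 3.1 adapts these ideas to functions that may tie ranked lotteries and must be supported by contracts. For $|H|=1$, finite $\Omega$ and a preference with a convex representation, Theorem 4.1 is close to a combination of Debreu's theorem with the criterion of Chen et al. The joint statement for several pieces of evidence requires the further argument in Appendix C. The proof of Theorem 5.2 develops a classical observation from the same literature: straight indifference curves that are not parallel obstruct a concave representation.

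### 6.4 Other ways to elicit more

Full distributions can be elicited for an expected utility maximizer by changing the model. Chen et al. (2014) randomize the action. Boeken, Zoeter and Mooij (2025) assume a known utility gap between actions, or use unbiased estimates of a divergence. Hudson (2024) lets two experts compete. Pęski and Stewart (2025) study elicitation that leaves a choice undistorted when the state is observed and does not depend on the action. In pure forecasting, the joint elicitability of a quantile and a tail mean was studied by Fissler and Ziegel (2016). What Example 3 adds is that nothing finer is compatible with honest recommendations.

## A Background: convex functions on lotteries

A finite convex function on $[0,1]$ is upper semicontinuous, and a supremum of affine functions is lower semicontinuous. Hence a function on $\mathcal P$ that is supported everywhere is convex and continuous on segments. We write $I^\circ$ for the interior of an interval $I$.

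### A.1 A sandwich lemma

**Lemma A.1.** *Let $V\colon\mathcal P\to\mathbb R$ be convex with range an interval $I$. Let $\varphi\colon I\to\mathbb R$ be convex and nondecreasing, and let $w$ be a contract with $w[p]\le\varphi(V(p))$ for all $p$. Then there are $c\in\mathbb R$ and $b\ge0$ such that*
$$w[p]\le c+bV(p)\le\varphi(V(p))\quad\text{for all }p.$$

*Proof.* If $I$ is a point, take $b=0$ and let $c$ be the value of $\varphi$. Otherwise put $h(t)=\sup\{w[p]:V(p)\le t\}$ for $t\in I$. This function is finite, nondecreasing and at most $\varphi$. It is concave because $V$ is convex.

Separate the open convex set $\{(t,y):t\in I^\circ,\ y>\varphi(t)\}$ from the convex set $\{(t,y):t\in I,\ y\le h(t)\}$. The projections of both contain $I^\circ$, so the separating line is not vertical. Thus $h(t)\le c+bt$ on $I$ and $c+bt\le\varphi(t)$ on $I^\circ$. The latter extends to $I$ by upper semicontinuity.

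If $b<0$, replace the line by the constant $c'=\inf_{t\in I}(c+bt)$. For $t\le t'$ we have $h(t)\le h(t')\le c+bt'$, so $h\le c'\le\varphi$. ∎

### A.2 Ramps

Let $g\colon\mathcal P\to\mathbb R$ be nonconstant, convex and continuous on segments, with range $I$. If $\lambda\mapsto g((1-\lambda)p+\lambda p')$ is strictly increasing on $[0,1]$, we call its inverse $k\colon J_k\to[0,1]$ a *ramp* of $g$. Here $J_k=[g(p),g(p')]$. A ramp is continuous, concave and strictly increasing. Its right derivative $k'$ is positive, finite and nonincreasing on $J_k^\circ$.

**Lemma A.2.** *Let $\varphi\colon I\to\mathbb R$ be nondecreasing.*

*(a) Every interval $[t,t']\subseteq I$ with $t<t'$ is the domain of a ramp.*

*(b) $\varphi\circ g$ is convex if and only if $\varphi\circ k^{-1}$ is convex for every ramp $k$.*

*(c) If $\varphi\circ g$ is convex and $\varphi$ is convex on $I^\circ$, then $\varphi$ is convex on $I$.*

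*(d) If $\varphi\circ g$ is continuous on segments, then $\varphi$ is continuous.*

*Proof.* (a) Join a lottery of value $t$ to one of value $t'$, and start from the last point of value $t$. From there on, $g$ is strictly increasing by convexity.

(b) The functions $\varphi\circ k^{-1}$ are restrictions of $\varphi\circ g$ to segments, which gives necessity. Conversely, any segment splits into at most three pieces, on which $g$ is in turn strictly decreasing, constant and strictly increasing. On these, $\varphi\circ g$ is convex and nonincreasing, constant, and convex and nondecreasing. Such a function is convex.

(c) It suffices that $\varphi$ be upper semicontinuous at the endpoints belonging to $I$. At the upper one this follows from monotonicity. At the lower one it follows from convexity of $\varphi\circ k^{-1}$ for a ramp starting there.

(d) Each $\varphi\circ k^{-1}$ is continuous. Now apply (a). ∎

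We also use a familiar comparison (cf. Pratt, 1964).

**Lemma A.3.** *Let $f_1,f_2$ be indefinite integrals of $d_1$ and $d_2>0$ on an open interval. If $d_1/d_2$ is nondecreasing, then $f_1\circ f_2^{-1}$ is convex.*

*Proof.* The chord slope $(f_1(t')-f_1(t))/(f_2(t')-f_2(t))$ is the $d_2$-weighted average of $d_1/d_2$ over $[t,t']$. So slopes of consecutive chords do not decrease. ∎

## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 2.1

If (a) and (b) hold and $\alpha^*$ is an honest recommendation, then any report $(\alpha,r)$ satisfies $S(r;(Q,P_\alpha))\le G(Q,P_\alpha)\le G(Q,P_{\alpha^*})$. So $s$ is proper.

Conversely, suppose that some honest report is always optimal. The belief under which every action yields $P_e$ at $e$ gives (a). Now fix $e$, $Q$ and $(P_j)_{j\ne e}$, and let $g(p)$ be the value of $G$ when $P_e=p$. We call $g$ a *section* of $G$. If $r$ is the corresponding prediction with $P_e=p$, then by (a) the contract
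$$Q(e)s_{r,e}+\sum_{j\ne e}Q(j)s_{r,j}[P_j]$$
supports $g$ at $p$. In particular, $g$ is continuous on segments.

Consider the belief under which one action yields $p'$ at $e$, the others yield $p$, and all actions yield $P_j$ at each $j\ne e$. If $s$ is proper, this belief shows that $p\preceq_ep'$ implies $g(p)\le g(p')$. Changing one coordinate at a time gives (b).

Under the weaker hypothesis, the same belief shows that $p\prec_ep'$ implies $g(p)\le g(p')$. Suppose $p\sim_ep'$ but $g(p)<g(p')$. Then every $p''$ with $g(p)<g(p'')<g(p')$ is indifferent to $p$. By continuity on segments, such a $p''$ exists, and these inequalities persist near $p''$ on every segment starting there. This contradicts thinness, so (b) holds again. ∎

The proof also shows that the sections of the honest score of a proper DSR are admissible.

### B.2 Proof of Proposition 3.1

Call an admissible function *reduced* if it satisfies (I2).

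**Lemma B.1.** *Every admissible $g$ has a strictly increasing transform that is reduced.*

*Proof.* Constants are reduced, so let $g$ be nonconstant with range $I$. For $t<t'$ in $I^\circ$, define
$$\rho(t,t')=\sup\prod_{i=1}^n\frac{k_i'(t_i)}{k_i'(t_{i-1})}.$$
The supremum is over partitions $t=t_0<\dots<t_n=t'$ and ramps $k_i$ of $g$ with $[t_{i-1},t_i]\subset J_{k_i}^\circ$. By Lemma A.2(a) and concavity of ramps, $0<\rho\le1$. Inserting a partition point and keeping the ramp leaves a product unchanged. Hence $\rho(t,t'')=\rho(t,t')\rho(t',t'')$ for $t<t'<t''$. So there is a positive nonincreasing function $d$ on $I^\circ$ with $\rho(t,t')=d(t')/d(t)$. Let $\psi$ be an indefinite integral of $d$. It is concave and strictly increasing.

*Convexity.* For each ramp $k$, the definition of $\rho$ makes $d/k'$ nondecreasing on $J_k^\circ$. By Lemma A.3, $\psi\circ k^{-1}$ is convex on $(0,1)$, and hence bounded below. So if $I$ has a least element, $\psi$ has a finite limit there. If $I$ has a greatest element, $\psi$ has a finite limit there by concavity. Extend $\psi$ continuously to $I$ and put $V=\psi\circ g$. Each $\psi\circ k^{-1}$ is now convex on $[0,1]$, so $V$ is convex by Lemma A.2(b).

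*Admissibility.* Clearly $p\preceq p'$ implies $V(p)\le V(p')$. Let $w$ support $g$ at $p$. Lemma A.1 with $\varphi=\psi^{-1}$ gives $w[\cdot]\le c+bV\le g$, with equalities at $p$. If $b>0$, then $(w-c)/b$ supports $V$ at $p$. If $b=0$, then $p$ minimizes $g$ and hence $V$, so a constant contract supports $V$ at $p$.

*Property (I2).* Let $\varphi$ be nondecreasing with $\varphi\circ V$ convex, and put $f=\varphi\circ\psi$. By Lemma A.2(b), on the domain of each ramp $k$, $f$ is a convex nondecreasing function of $k$. Thus $f$ is locally Lipschitz on $I^\circ$ and has a right derivative $f'\ge0$, and $f'/k'$ is nondecreasing on $J_k^\circ$. Chaining these inequalities along a partition and taking the supremum gives $f'(t')\ge f'(t)\rho(t,t')$. So $f'/d$ is nondecreasing. By Lemma A.3, $\varphi=f\circ\psi^{-1}$ is convex on the interior of $V(\mathcal P)$. Lemma A.2(c), applied to $V$, finishes the proof. ∎

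**Lemma B.2.** *Let $W$ and $W'$ be reduced. Suppose $W$ is nonconstant and $W=\theta\circ W'$ with $\theta$ nondecreasing. Then $W=\max\{c+bW',\inf W\}$ for some $c$ and $b>0$.*

*Proof.* The function $\theta$ is convex by (I2) for $W'$, and continuous by Lemma A.2(d). Let $t_0$ be its largest minimizer, or $-\infty$ if it has no minimizer. On the part of its domain where $t\ge t_0$, $\theta$ is strictly increasing and has range $W(\mathcal P)$. Its inverse $\eta$ there is concave. But $\eta\circ W=\max\{W',t_0\}$ is convex, so $\eta$ is convex by (I2) for $W$. Hence $\theta$ is affine for $t\ge t_0$, and it is constant below $t_0$. ∎

*Proof of Proposition 3.1.* If all admissible functions are constant, take $V=0$. Otherwise fix a nonconstant admissible $g_0$ and lotteries $p_0,p_1$ with $\inf g_0<g_0(p_0)<g_0(p_1)$. Let $\mathcal W$ be the set of reduced $W$ such that $g_0$ is a nondecreasing function of $W$, $W(p_0)=0$ and $W(p_1)=1$. Each $W\in\mathcal W$ has $\inf W<0$.

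A finite sum of admissible functions is admissible. Since $\preceq$ is complete, no two summands rank a pair of lotteries in opposite ways, so each summand is a nondecreasing function of the sum. Including $g_0$ in the sum and applying Lemma B.1, we see that any finitely many admissible functions are nondecreasing functions of a single $W\in\mathcal W$.

Apply this to $W_1,W_2\in\mathcal W$. Lemma B.2 and the values at $p_0,p_1$ give $W_i=\max\{W,\inf W_i\}$. Hence $W_2=\max\{W_1,\inf W_2\}$ whenever $\inf W_1\le\inf W_2$. So $\mathcal W$ is a chain in the pointwise order, and its pointwise infimum $V$ satisfies
$$W=\max\{V,\inf W\}\qquad\text{for all }W\in\mathcal W.\tag{2}$$

To see that $V$ is finite, fix $p$ and $W\in\mathcal W$. For small $\lambda>0$, the lottery $p'=(1-\lambda)p_0+\lambda p$ has $W(p')>\inf W$, so $V(p')=W(p')$. Every $W'\in\mathcal W$ then satisfies $W(p')\le W'(p')\le\lambda W'(p)$. Thus $V(p)\ge W(p')/\lambda$.

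As the infimum of a chain, $V$ is convex, and $p\preceq p'$ implies $V(p)\le V(p')$. We show that it is supported at each $p$. Suppose $V(p)>\inf W$ for some $W\in\mathcal W$, and let $w$ support $W$ at $p$. By (2), on each segment starting at $p$, $V$ agrees with $W$ near $p$. So the convex function $V-w[\cdot]$ is zero at $p$ and nonnegative near $p$, and hence nonnegative on the whole segment. If there is no such $W$, then $V(p)\le\inf_W\inf W=\inf V$, and a constant contract supports $V$ at $p$.

Thus $V$ is admissible, and it satisfies (I1) by (2). The reduced transform of $V$ from Lemma B.1 is an index.

Finally, by (I1) any two indices are strictly increasing transforms of one another. By (I2), both the transform and its inverse are convex, so they are affine. ∎

### B.3 Proof of Lemma 3.2

Since $g$ represents $\preceq$, it satisfies (I1). A constant $g$ satisfies (I2) trivially. Otherwise, let $\varphi$ be nondecreasing with $\varphi\circ g$ convex. The given segments show that $\varphi$ is convex near each interior point of $g(\mathcal P)$, and hence on the interior. Lemma A.2(c) gives (I2). ∎

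## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

$\Leftarrow$: For all $r$ and $x=(Q,P)$, conditions (ii) and (i) give
$$S(r;x)\le c_r\cdot Q+b_r\cdot\mu(x)\le F(z(x)),$$
with equalities for $r=x$. So $G=F\circ z$, and Lemma 2.1(a) holds. Moreover $G(x)=\max_r\{c_r\cdot Q+b_r\cdot\mu(x)\}$. Since $b_r\ge0$, Lemma 2.1(b) holds too.

$\Rightarrow$: Let $s$ be proper. Each section of $G$ in coordinate $e$ is admissible, so by (I1) it is a nondecreasing function of $V_e$. Changing one coordinate at a time, we obtain
$$G(Q,P)=\Gamma\big(Q,(V_e(P_e))_e\big)$$
for a function $\Gamma$ on $\Delta(H)\times\prod_eI_e$ that is nondecreasing in each index value.

We now replace lotteries by their index values, one coordinate at a time. For $K\subseteq H$, let $X_j=I_j$ if $j\in K$ and $X_j=\mathcal P$ otherwise. All these sets are convex. For $\xi\in\prod_jX_j$, put $G_K(Q,\xi)=\Gamma(Q,v)$, where $v_j=\xi_j$ for $j\in K$ and $v_j=V_j(\xi_j)$ otherwise.

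**Claim.** *For each $K$ there are affine functions $\ell_{r,j}\colon X_j\to\mathbb R$ such that*

1. *for $j\notin K$, $\ell_{r,j}(p)=s_{r,j}[p]$;*
2. *for $j\in K$, $\ell_{r,j}(t)=c_{r,j}+b_{r,j}t$ with $b_{r,j}\ge0$, and $s_{r,j}[p]\le\ell_{r,j}(V_j(p))$ for all $p$;*
3. *$G_K(Q,\xi)=\max_r\sum_jQ(j)\ell_{r,j}(\xi_j)$ for all $Q$ and $\xi$.*

For $K=\emptyset$ this is Lemma 2.1(a). Assume it for $K$, and fix $e\notin K$ and a prediction $r$. For $p\in\mathcal P$, weights $q\in\mathbb R_{\ge0}^{H\setminus\{e\}}$ and $\xi\in\prod_{j\ne e}X_j$, define
$$\Phi(p,q,\xi)=\max_{r'}\Big\{s_{r',e}[p]+\sum_{j\ne e}q_j\big(\ell_{r',j}(\xi_j)-\ell_{r,j}(\xi_j)\big)\Big\}.\tag{3}$$
Let $Q$ be the distribution with $Q(e)>0$ and $Q(j)=q_jQ(e)$ for $j\ne e$. By property 3 the maximum exists, and
$$\Phi(p,q,\xi)=\frac{G_K(Q,(p,\xi))}{Q(e)}-\sum_{j\ne e}q_j\ell_{r,j}(\xi_j).\tag{4}$$
Put $g(p)=\inf_{q,\xi}\Phi(p,q,\xi)$. This is the most that prediction $r$ could be paid at $e$ under $p$ without ever exceeding the honest score.

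Taking $r'=r$ in (3) gives $g(p)\ge s_{r,e}[p]$, so $g$ is finite. By (4), $g$ is a nondecreasing function of $V_e$.

Next we show that $g$ is convex. Given $(p^0,q^0,\xi^0)$, $(p^1,q^1,\xi^1)$ and $\lambda\in(0,1)$, put
$$p=(1-\lambda)p^0+\lambda p^1,\qquad q=(1-\lambda)q^0+\lambda q^1,\qquad \xi_j=\frac{(1-\lambda)q_j^0\xi_j^0+\lambda q_j^1\xi_j^1}{q_j},$$
with $\xi_j\in X_j$ arbitrary if $q_j=0$. Every affine $\ell$ on $X_j$ satisfies
$$q_j\ell(\xi_j)=(1-\lambda)q^0_j\ell(\xi^0_j)+\lambda q^1_j\ell(\xi^1_j).$$
So each expression in braces in (3) is averaged exactly, and
$$g(p)\le\Phi(p,q,\xi)\le(1-\lambda)\Phi(p^0,q^0,\xi^0)+\lambda\Phi(p^1,q^1,\xi^1).$$
Taking infima on the right proves convexity.

By (I2), $g$ is therefore a *convex* nondecreasing function of $V_e$. Lemma A.1 gives $c_{r,e}$ and $b_{r,e}\ge0$ with
$$s_{r,e}[p]\le c_{r,e}+b_{r,e}V_e(p)\le g(p)\qquad\text{for all }p.\tag{5}$$
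By (4) and the second inequality in (5), whenever $Q(e)>0$ we have
$$Q(e)\big(c_{r,e}+b_{r,e}V_e(p)\big)+\sum_{j\ne e}Q(j)\ell_{r,j}(\xi_j)\le G_K(Q,(p,\xi)).\tag{6}$$
For $Q(e)=0$, inequality (6) is part of property 3.

Carry out this construction for every $r$. By the first inequality in (5), any $r$ that attains the maximum in property 3 gives equality in (6). Since $V_e$ maps $\mathcal P$ onto $I_e$, setting $\ell_{r,e}(t)=c_{r,e}+b_{r,e}t$ proves the claim for $K\cup\{e\}$.

For $K=H$, the claim gives the inequalities in (ii) and
$$G(x)=\max_r\{c_r\cdot Q+b_r\cdot\mu(x)\}.$$
Define $F(Q,\mu)=\max_r\{c_r\cdot Q+b_r\cdot\mu\}$ on $D$. Then $F$ is convex, $G=F\circ z$, and the inequalities in (i) hold. Finally, for $r=(\hat Q,\hat P)$,
$$G(r)=\sum_e\hat Q(e)s_{r,e}[\hat P_e]\le\sum_e\hat Q(e)\big(c_{r,e}+b_{r,e}V_e(\hat P_e)\big)\le F(z(r))=G(r).$$
Both inequalities are thus equalities, the first one term by term. These are the equalities required in (ii) and (i). ∎

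### C.2 Proof of Corollary 4.2

By Lemma 3.2, $V_e(p)=u_e[p]$ is an index. Put $\pi_{r,e}=c_{r,e}+b_{r,e}u_e-s_{r,e}$. The inequality in (ii) says that $\pi_{r,e}[p]\ge0$ for all $p$. As $\mathcal P$ contains the point masses, this means $\pi_{r,e}\ge0$. The equality in (ii) then says that $\pi_{r,e}$ vanishes $\hat P_e$-almost surely if $\hat Q(e)>0$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

(a) Let $r=(Q,\lambda P+(1-\lambda)P')$. Then $z(r)=z(x)=z(x')$, so $G(r)=G(x)=G(x')$. Also $G(r)=\lambda S(r;x)+(1-\lambda)S(r;x')$. Neither $S(r;x)$ nor $S(r;x')$ exceeds this common value, so both equal it.

(b) Let
$$F(Q,\mu)=\sum_e\big(Q(e)^2+\exp\mu_e\big).$$
Using $\sum_eQ(e)=1$, write its tangent plane at $z(r)$ as $c_r\cdot Q+b_r\cdot\mu$, where $b_{r,e}=\exp\mu_e(r)>0$. Choose a contract $w_{r,e}$ that supports $V_e$ at $\hat P_e$, and put $s^*_{r,e}=c_{r,e}+b_{r,e}w_{r,e}$. This rule is proper by Theorem 4.1.

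Suppose $r$ is optimal at both $x$ and $x'$. Then all terms in (1) vanish, for $x$ and for $x'$. Strict convexity of $F$ gives $z(x)=z(r)=z(x')$. So $Q=Q'$, and for $Q(e)>0$ we have
$$w_{r,e}[P_e]=V_e(P_e)=V_e(P'_e)=w_{r,e}[P'_e].$$
On $[P_e,P'_e]$, $V_e$ is at most this value by convexity, and at least this value because it dominates $w_{r,e}[\cdot]$. So $x$ and $x'$ are linked.

(c) If $V_e$ does not represent $\preceq_e$, there are $p\prec_ep'$ with $V_e(p)=V_e(p')$. Let $Q(e)=1$, let one action yield $p'$ at $e$, and let the others yield $p$. Under any proper DSR all recommendations have the same honest score, so an inferior one is optimal.

Conversely, let each $V_e$ represent $\preceq_e$. A recommendation that is inferior at some $e$ with $Q(e)>0$ strictly lowers $\mu_e$, compared with an honest one, and raises no other coordinate. The function $F$ in (b) is strictly increasing in every $\mu_e$. So $s^*$ is strict for the recommendation. ∎

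### D.2 Proof of Theorem 5.2

By Theorem 5.1(c), $V=V_e$ represents $\preceq_e$. Parts (a) and (b) of that theorem then show that 1 and 2 are equivalent. Clearly 3 implies 2. Assume 2.

Identify $\mathcal P$ with a simplex in $\mathbb R^n$, $n=|\Omega|-1$, and let $O$ be its interior. By thinness, $n\ge1$ and the level sets of $V$ have empty interior. As a convex function, $V$ is continuous on $O$. On any segment it is continuous and its level sets are intervals, so it is monotone there.

*Step 1: $V$ has no extremum on $O$.* A maximum would make the convex function $V$ constant on $O$. Suppose $p\in O$ is a minimum. The points $p'\in O$ with $V(p')>V(p)$ form a nonempty open set. For a fixed small $\varepsilon>0$, the corresponding points $p-\varepsilon(p'-p)$ form an open subset of $O$. By monotonicity on segments, $V=V(p)$ there, a contradiction. Hence $T=V(O)$ is an open interval.

*Step 2: level sets are hyperplane sections.* For $t\in T$, let $L_t=\{p\in O:V(p)=t\}$. The subsets of $O$ where $V<t$ and where $V>t$ are nonempty, open and convex. They therefore lie strictly on opposite sides of a hyperplane, whose nonempty intersection with $O$ is contained in $L_t$. Since $L_t$ is convex with empty interior, it equals this intersection.

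Let $\nu_t$ be a subgradient of $V$ at a point of $L_t$. It is nonzero by Step 1. It is orthogonal to $L_t$, because $V$ is constant on this relatively open set. So $\nu_t$ is a subgradient at *every* point of $L_t$.

*Step 3: the hyperplanes are parallel.* Fix $t\in T$. For $p\in L_t$, consider $f_p(\lambda)=V(p+\lambda\nu_t)$ on a small open interval around $0$. The line through $p$ in direction $\nu_t$ crosses $L_t$, so it lies in none of the hyperplanes and meets each at most once. Thus $f_p$ is convex and strictly increasing.

For $t'$ near $t$, the number $\nu_{t'}\cdot\nu_t$ is a subgradient of $f_p$ at $f_p^{-1}(t')$, and so it is positive. The concave function $f_p^{-1}$ therefore has derivative $1/(\nu_{t'}\cdot\nu_t)$ at almost every such $t'$. This does not depend on $p$, and $f_p^{-1}(t)=0$. So for $n$ affinely independent points $p\in L_t$, the functions $f_p^{-1}$ agree near $t$. Hence $L_{t'}$ contains a common translate of these points and is parallel to $L_t$. Since $T$ is connected, all the $L_t$ are parallel.

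*Step 4: conclusion.* On $O$ we now have $V=\theta\circ\ell$, with $\ell$ linear and $\theta$ continuous and injective. After changing the sign of $\ell$ if necessary, $\theta$ is strictly increasing. Continuity of $V$ on segments extends $\theta$ to a strictly increasing function on $\ell(\mathcal P)$, and it extends the identity to $\mathcal P$. So $\ell$ represents $\preceq_e$, and $\ell(p)=u[p]$ for $u(\omega)=\ell(\delta_\omega)$. ∎
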